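# Agnostic Learning of High-Dimensional Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that canonical correlation analysis (CCA) can be learned in polynomial time from a number of samples logarithmic in the dimension, with no model for the data. For any distribution with bounded coordinates, our algorithm takes $T$ samples and returns $k$-dimensional representations of the two views. Their total correlation is at most $\tilde O(R_xR_y\sqrt{\log d/T})$ below that of the best projections with group-$\ell_1$ norms $R_x$ and $R_y$. We assume no eigengap, no lower bound on the covariances, and no sparsity of the true canonical directions. Under the planted clique hypothesis, this rate is optimal among polynomial-time algorithms up to logarithmic factors. The same method reduces CCA with an arbitrary hypothesis class on one view to supervised learning of that class.

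## 1 Introduction

Let $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ have an unknown distribution $\mathcal D$. CCA [15] is the stochastic optimization problem

$$\text{maximize } \mathbb E[x^\top UV^\top y]\quad\text{subject to}\quad U^\top\mathbb E[xx^\top]U\preceq I_k,\quad V^\top\mathbb E[yy^\top]V\preceq I_k. \tag{1}$$

Arora, Marinov, Mianjy and Srebro [1] proposed to treat (1) as a learning problem, in which a solution is judged by its population objective. This removes any need for an eigengap. Their bounds, however, grow with $B/r$, where $B$ bounds the squared norm of a sample and $r$ is the smallest eigenvalue of the auto-covariances. This ratio is never smaller than the dimension of either view.

Supervised learning offers much more. For any bounded distribution, one can efficiently compete with all linear predictors of small $\ell_1$ norm from $O(\log d)$ samples. We ask whether CCA admits such a guarantee. The question matters in applications such as genomics, where features far outnumber samples and sparse CCA is standard [27].

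There are three obstacles. First, a norm constraint makes (1) NP-hard. Second, the feasible set depends on covariance matrices that cannot be estimated in spectral norm from so few samples, so the data cannot be whitened. Third, entrywise estimates control the objective to accuracy $R_xR_y/\sqrt T$, but they control the constraint on $x$ only to accuracy $R_x^2/\sqrt T$. When $R_x\gg R_y$, the constraint is the bottleneck.

### 1.1 Notation

We write $C_x=\mathbb E[xx^\top]$, $C_y=\mathbb E[yy^\top]$, $C_{xy}=\mathbb E[xy^\top]$ and $d=d_x+d_y$. For a matrix, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The norm $\|U\|_{2,1}=\sum_i\|U_i\|$ sums the Euclidean norms of the rows. Vertical stacking is written $(a;b)$. For matrices $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and for random vectors $\langle f,g\rangle=\mathbb E[f^\top g]$. The map clip projects each coordinate onto $[-1,1]$. The symbols $c,C,c_1,C_0,\dots$ denote absolute constants. Running times count real arithmetic and univariate sampling at unit cost, as in [10].

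### 1.2 Problem Formulation

Our only assumption on $\mathcal D$ is that $\|x\|_\infty,\|y\|_\infty\le1$. The benchmark $\mathrm{OPT}(R_x,R_y)$ is the optimum of (1) under the additional constraints

$$\|U\|_{2,1}\le R_x,\qquad \|V\|_{2,1}\le R_y .$$

We take $R_x\ge R_y\ge k$. The last inequality is natural, since $V^\top C_yV=I_k$ implies $\|V\|_{2,1}\ge k$.

A learner outputs encoders $f(x),g(y)\in\mathbb R^k$. They are *feasible* if $\mathbb E[ff^\top]\preceq I$ and $\mathbb E[gg^\top]\preceq I$, and their *value* is $\langle f,g\rangle$. The canonical correlations between feasible encoders sum to at least their value.

Learning is improper, so the encoders need not obey the norm bounds. Our $g$ is always linear, so the value is a covariance whenever $y$ is centered. For $T\ge4$ samples and failure probability $\delta\le1/2$, set

$$n=\lfloor T/4\rfloor,\qquad \tau=7\sqrt{\frac{\log(32d^2/\delta)}{n}},\qquad \epsilon_T=\sqrt{\frac{\log d+\log^3(T/\delta)}{T}} .$$

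### 1.3 Related Work

The population guarantees for stochastic CCA in [1, 3, 8] need more samples than dimensions. The high-dimensional theory [9, 10, 11, 23] assumes instead that the leading canonical directions are sparse, that an eigengap separates them from the rest, and that the covariances are well conditioned.

The closest work is that of Gao, Ma and Zhou [10]. In a Gaussian model with a rank-$k$ cross-covariance, sparsities $s_x,s_y$ and canonical correlations at least $\lambda$, their efficient estimator succeeds once $T\gtrsim s_xs_y\log d/\lambda^2$. For $s_x=s_y$ they derive a matching condition from planted clique, up to subpolynomial factors. Laha and Mukherjee [18] give low-degree evidence for related barriers.

For PCA, Lei and Vu [19] prove an agnostic guarantee for an $\ell_1$-constrained semidefinite relaxation that originates in [7]. There the constraint set is known, and the output may have rank above $k$. Recent fast algorithms for sparse PCA with general covariance [16, 17] also have a known constraint. Nonlinear CCA has long been approached through regression [4, 22], by estimating conditional expectations. We know of no earlier efficient, distribution-free guarantee for CCA against a sparse or $\ell_1$-bounded benchmark.

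We borrow several ideas. The plan of lifting and then rounding is that of [1]. The equivalence between an $\ell_1$ penalty and a learned ridge is due to [13]. The predictor in Section 3 is a form of defensive forecasting [26], with an inner loop that solves an expected variational inequality [28]. Its batch version follows multicalibration [14]. The lower bound follows the program of [2] and uses the Gaussianization of [5, 21].

### 1.4 Contributions

- We give a convex relaxation of CCA that needs only entrywise covariance estimates, and a rounding procedure that never whitens the original data. Together they learn linear encoders with error $O(R_x^2\epsilon_T)$.
- Our main result (Theorem 3.3) attains error $O(R_xR_y\epsilon_T)$. In sparse terms, the sample size $s_xs_y\log d$ of the planted model suffices for every bounded distribution and every $k$.
- We prove a planted clique lower bound that matches this rate up to logarithmic factors. It covers unequal radii and nonlinear encoders.
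- We show that the $\ell_1$ class on the first view can be replaced by any class that is learnable with supervision.

## 2 Adaptive Ridge Relaxation for CCA (ARR-CCA)

Let $\hat C_x,\hat C_y,\hat C_{xy}$ be the empirical second moments of $n$ samples. Let $\mathcal A$ be the event that all their entries are accurate to within $\tau$. By Hoeffding's inequality, $\mathbb P(\mathcal A)\ge1-\delta/4$, even if the total dimension is doubled.

On $\mathcal A$, we have $C_x\preceq\hat C_x+D^{-1}$ for *every* positive diagonal $D$ with $\operatorname{Tr}D\le1/\tau$. We can therefore optimize the ridge $D^{-1}$ together with the lifted solution. Given a parameter $\Lambda$, we solve

$$
\begin{aligned}
\text{maximize }\ &\langle\hat C_{xy},M_{xy}\rangle-\tau\|M_{xy}\|_1\quad\text{over } M=\begin{pmatrix}M_x&M_{xy}\\M_{xy}^\top&M_y\end{pmatrix}\succeq0\text{ and diagonal }D_x,D_y\\
\text{s.t. }\ &M_w\preceq(\hat C_w+D_w^{-1})^{-1},\qquad\langle\hat C_w,M_w\rangle+\tau\|M_w\|_1\le k,\\
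&\|M_w\|_1\le\Lambda,\qquad D_w\succeq\tfrac{1}{2\tau d_w}I,\qquad\operatorname{Tr}D_w\le\tfrac1\tau,\qquad\text{for }w\in\{x,y\}.
\end{aligned}\tag{2}
$$

This is a semidefinite program. By the Woodbury identity and a Schur complement, the first constraint is equivalent to

$$\begin{pmatrix}D_w-M_w&D_w\hat C_w^{1/2}\\\hat C_w^{1/2}D_w&I+\hat C_w^{1/2}D_w\hat C_w^{1/2}\end{pmatrix}\succeq0 .$$

The feasible set is polynomially bounded. It contains a ball of inverse-polynomial radius centered at $D_w=\frac{3}{4\tau d_w}I$ and a small multiple $M$ of the identity. So a feasible point within $\tau$ of optimal can be found in polynomial time.

> **Algorithm 1: ARR-CCA**
>
> **Input:** $3n$ samples, $k$, $\Lambda$.
>
> 1. Compute $\hat C_x,\hat C_y,\hat C_{xy}$ from $n$ samples.
> 2. Solve (2) to accuracy $\tau$, obtaining $M$.
> 3. Return `rounding`$(M)$, using the other $2n$ samples (Algorithm 3).

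The first two lemmas show that (2) respects the population constraints and excludes little.

**Lemma 2.1.** *On $\mathcal A$, every feasible point of (2) has objective at most $\langle C_{xy},M_{xy}\rangle$ and satisfies*

$$\|C_w^{1/2}M_wC_w^{1/2}\|_2\le1,\qquad\langle C_w,M_w\rangle\le k,\qquad\|M_w\|_1\le\Lambda,\qquad w\in\{x,y\}. \tag{3}$$

**Lemma 2.2.** *On $\mathcal A$, the optimum of (2) with $\Lambda=R_x^2$ is at least $\mathrm{OPT}(R_x,R_y)-6\tau R_x^2$.*

The solution $M$ may have rank far above $T$, and then its small eigendirections cannot be whitened individually. Our rounding keeps the large directions and compresses the rest with Gaussian sketches.

**Lemma 2.3.** *Let $M\succeq0$ satisfy (3) with $\Lambda\ge k$. With probability at least $1-\delta/2$, Algorithm 3 returns feasible linear encoders of value at least $\langle C_{xy},M_{xy}\rangle-Ck\sqrt\Lambda\,\epsilon_T$.*

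**Theorem 2.4.** *With probability at least $1-\delta$, ARR-CCA with $\Lambda=R_x^2$ returns feasible linear encoders of value at least $\mathrm{OPT}(R_x,R_y)-CR_x^2\epsilon_T$.*

The proofs are in the Appendix.

**Comparison with [1]:** Under the assumptions of [1], divide the data by $\sqrt B$. The unconstrained optimum then has squared $\|\cdot\|_{2,1}$ norms at most $k\max(d_x,d_y)B/r\le kB^2/r^2$. So Theorem 2.4 recovers their suboptimality $\tilde O(kB^2/(r^2\sqrt T))$. It remains informative when $r=0$ or $d\gg T$.

**Auxiliary data:** Like the algorithms of [1], ARR-CCA can use unpaired samples. Suppose $\hat C_x$ has entrywise accuracy $\tau_x$, and use $\tau_x$ in the constraints on $x$. The same proof gives error $O(\tau_xR_x^2+R_xR_y\epsilon_T)$. The next section removes the first term without extra data.

## 3 Self-Orthogonal Prediction for CCA (SOP-CCA)

We learn a randomized predictor $q$ of $y$ from $x$ whose residual is nearly uncorrelated with both $x$ and $q$ itself. Then $V^\top q$ acts like a regression of $V^\top y$ on $x$, simultaneously for all $V$ of small norm. It can stand in for $U^\top x$, and its coefficients have norm $R_y$ instead of $R_x$.

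> **Algorithm 2: SOP-CCA**
>
> **Input:** $4n$ samples, $k$, $R_x$.
>
> 1. Set $\Delta_0=0\in\mathbb R^{d_y\times d}$ and $\eta=\sqrt{\log(2d)/(2n)}$.
> 2. For $t=1,\dots,n$:
>    - Set $\Theta_t[j,i]=\sinh(\eta\Delta_{t-1}[j,i])\big/\sum_{i'}\cosh(\eta\Delta_{t-1}[j,i'])$.
>    - Define $q_{t,1}(x)=0$ and $q_{t,s+1}(x)=\mathrm{clip}\big(q_{t,s}(x)+n^{-1/2}\,\Theta_t\cdot(x;q_{t,s}(x))\big)$.
>    - Set $\partial_t=\frac1n\sum_{s=1}^n(y_t-q_{t,s}(x_t))\,(x_t;q_{t,s}(x_t))^\top$ and $\Delta_t=\Delta_{t-1}+\partial_t$.
> 3. Let $\tilde x=(x;q_\omega(x))$, where $\omega=(t,s)$ is uniform on $[n]^2$ and drawn afresh for each sample.
> 4. Run ARR-CCA with $\Lambda=4R_x^2$ on the remaining samples of $(\tilde x,y)$, obtaining $(\tilde f,g)$.
> 5. Return $f(x)=\mathbb E_\omega\tilde f(\tilde x)$ and $g$.

**Lemma 3.1.** *With probability at least $1-\delta/4$ over the first $n$ samples,*

$$\big\|\mathbb E_{x,y,\omega}[(y-q_\omega(x))\,\tilde x^\top]\big\|_\infty\le\tau. \tag{4}$$

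**Lemma 3.2.** *Suppose that (4) holds and that $\mathcal A$ holds for $(\tilde x,y)$. Then the optimum of (2) for $(\tilde x,y)$ with $\Lambda=4R_x^2$ is at least $\mathrm{OPT}(R_x,R_y)-25\tau R_xR_y$, where OPT refers to the original views.*

**Theorem 3.3.** *SOP-CCA runs in polynomial time. For every $\mathcal D$, with probability at least $1-\delta$, its output is feasible and*

$$\langle f,g\rangle\ \ge\ \mathrm{OPT}(R_x,R_y)-C\,R_xR_y\sqrt{\frac{\log d+\log^3(T/\delta)}{T}} .$$

**Sparse CCA:** Let $(U,V)$ be any feasible pair for (1) with $s_x,s_y\ge k$ nonzero rows. Suppose the auto-covariances restricted to these rows have eigenvalues at least $r$. Then $\|U\|_{2,1}^2\le ks_x/r$ and $\|V\|_{2,1}^2\le ks_y/r$. So

$$T=\tilde O\Big(\frac{s_xs_y\log d}{r^2\epsilon^2}\Big)$$

samples suffice to match the average correlation of $(U,V)$ to within $\epsilon$, for any $k$. This is the sample size of [10] with $\epsilon$ in place of $\lambda$. The pair $(U,V)$ need not consist of canonical directions.

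**Unbounded data:** Sub-Gaussian coordinates can be truncated at level $O(\sqrt{\log T})$, which moves each by at most $1/T$ in $L^2$. This costs $O(kR_x/T)$ in the benchmark and a factor $O(\log T)$ in the bound.

**General hypothesis classes:** Let $\mathcal F$ be any class of $[-1,1]$-valued functions of $x$. Define $\mathrm{OPT}_{\mathcal F}$ like OPT, with $U^\top x$ replaced by finite sums $\sum_i\phi_i(x)U_i$, where $\phi_i\in\mathcal F$, $U_i\in\mathbb R^k$ and $\sum_i\|U_i\|\le R_x$.

A *correlation learner* receives $m(\alpha,\delta)$ samples $(x,\xi)$, where $x$ has the marginal of $\mathcal D$ and the label $\xi\in\{\pm1\}$ is arbitrary. With probability $1-\delta$, it returns $h$ such that

$$\mathbb Eh^2\le1,\qquad \mathbb E[\xi h]\ge\sup_{\phi\in\mathcal F}|\mathbb E[\xi\phi]|-\alpha .$$

For a Boolean class closed under negation, every agnostic learner qualifies, whether proper or not.

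**Theorem 3.4.** *Let $\epsilon\le1$, $\alpha=\epsilon^2/(126kR_xR_y)$ and $N=\lceil\alpha^{-2}\rceil$. Given a correlation learner, one can find with probability $1-\delta$ feasible encoders, with $g$ linear, of value at least $\mathrm{OPT}_{\mathcal F}-\epsilon$. This takes $Nd_y$ calls to the learner, polynomial additional time, and*

$$N\,m\big(\alpha,\tfrac{\delta}{4Nd_y}\big)+\mathrm{poly}\big(R_x,1/\epsilon,\log(d_y/\delta)\big)$$

*samples. Conversely, a solver for the case $d_y=k=R_x=R_y=1$ yields a correlation learner.*

## 4 Lower Bounds

We use the following form of the planted clique hypothesis, which is implied by Hypothesis A of [10]. Suppose $\limsup\log\kappa/\log N<1/2$. Then no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a planted $\kappa$-clique, with error probabilities summing to at most $1/2$ for all large $N$.

**Theorem 4.1.** *Assume the planted clique hypothesis. Fix $0<\beta_y\le\beta_x$ with $\beta_x+\beta_y<1/2$, and let $k=1$, $R_x=T^{\beta_x}$ and $R_y=T^{\beta_y}$. No polynomial-time algorithm has the following guarantee for all large $T$ and all centered distributions on $\{\pm1\}^d$ with $d\le T^2$: from $T$ samples, with probability $0.9$, it outputs feasible, polynomial-time computable encoders with*

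$$\operatorname{Cov}(f,g)\ \ge\ \mathrm{OPT}(R_x,R_y)-c\,\frac{R_xR_y}{\sqrt{T\log T}} .$$

The condition $\beta_x+\beta_y<1/2$ is exactly the range in which the bound of Theorem 3.3 tends to zero.

Improper outputs are also necessary. The following is an $\ell_1$ counterpart of known NP-hardness results for cardinality constraints [20].

**Proposition 4.2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(d,R_x,1/\epsilon)$ returns, with probability $2/3$, feasible linear encoders that are $\epsilon$-suboptimal and obey the norm bounds. This holds even for $k=1$.*

## 5 Discussion

Under the planted clique hypothesis, the best polynomial-time rate for agnostic CCA is $R_xR_y/\sqrt T$, up to logarithmic factors. The hard instances have nearly identity auto-covariances, so arbitrary unknown constraints do not make the rate worse.

Three limitations remain. Our encoders are dense, so they provide representations but do not select variables. Proposition 4.2 leaves room for outputs only polynomially denser than the benchmark. When $R_x\gg R_y$ and no unpaired data are available, we reach the optimal rate only with a nonlinear $f$. Finally, the algorithms solve a semidefinite program, and we have not tried to make them fast.

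## A Adaptive Ridge Relaxation for CCA

Let $D$ be positive diagonal with $\operatorname{Tr}D\le1/\tau$. By Cauchy–Schwarz, every matrix $U$ satisfies

$$\tau\|UU^\top\|_1\le\tau\|U\|_{2,1}^2\le\operatorname{Tr}(U^\top D^{-1}U). \tag{5}$$

On $\mathcal A$ we have $|u^\top(C_w-\hat C_w)u|\le\tau\|u\|_1^2$. Applying (5) to a single column gives

$$-D^{-1}\preceq C_w-\hat C_w\preceq D^{-1}. \tag{6}$$

*Proof of Lemma 2.1.* By (6),

$$M_w^{1/2}C_wM_w^{1/2}\preceq M_w^{1/2}(\hat C_w+D_w^{-1})M_w^{1/2}\preceq I .$$

The left side has the same spectrum as $C_w^{1/2}M_wC_w^{1/2}$. The claims about the trace and the objective follow from $|\langle A,B\rangle|\le\|A\|_\infty\|B\|_1$. □

**Lemma A.1.** *Assume $\mathcal A$ and let $H\in\mathbb R^{d_w\times k}$. There are a diagonal $D_w$ and a $k\times k$ matrix $\Xi\succeq0$, with $\operatorname{Tr}\Xi\le4\tau\|H\|_{2,1}^2$, such that:*

*(a) If $S^\top(H^\top C_wH+\Xi)S\preceq I$ and $\|HS\|_{2,1}^2\le\Lambda$, then $M_w=HSS^\top H^\top$ and $D_w$ satisfy the constraints of (2) for view $w$.*

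*(b) If $H^\top C_wH\preceq I$ and $\|H\|_{2,1}^2\le\Lambda$, then $S=(I+\Xi)^{-1/2}$ meets the conditions in (a). Moreover, for every $f$ with $\mathbb E[ff^\top]\preceq I$,*

$$\langle f,SH^\top w\rangle\ge\langle f,H^\top w\rangle-2\tau\|H\|_{2,1}^2 .$$

*Proof.* The case $H=0$ is trivial. Otherwise take

$$(D_w)_{ii}=\frac1{2\tau}\Big(\frac{\|H_i\|}{\|H\|_{2,1}}+\frac1{d_w}\Big),\qquad\Xi=2H^\top D_w^{-1}H .$$

The constraints on $D_w$ and the bound on $\operatorname{Tr}\Xi$ are immediate.

For (a), put $U=HS$. By (6),

$$U^\top(\hat C_w+D_w^{-1})U\preceq U^\top(C_w+2D_w^{-1})U\preceq I .$$

This gives $UU^\top\preceq(\hat C_w+D_w^{-1})^{-1}$. Taking traces and using (5) gives $\langle\hat C_w,M_w\rangle+\tau\|M_w\|_1\le k$. Also $\|M_w\|_1\le\|U\|_{2,1}^2\le\Lambda$.

For (b), the conditions hold because $S(I+\Xi)S=I$ and $\|S\|_2\le1$. The matrix $\mathbb E[H^\top wf^\top]$ has spectral norm at most one. So the loss is at most $\operatorname{Tr}(I-S)\le\frac12\operatorname{Tr}\Xi$. □

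*Proof of Lemma 2.2.* Let $(U,V)$ attain OPT. Apply Lemma A.1(b) to each view in turn, obtaining $U'=US_x$ and $V'=VS_y$. Then $M=(U';V')(U';V')^\top$ is feasible for (2), and

$$\langle C_{xy},M_{xy}\rangle\ge\mathrm{OPT}-2\tau R_x^2-2\tau R_y^2 .$$

The objective of (2) is smaller than this by at most $2\tau\|M_{xy}\|_1\le2\tau R_xR_y$. □

The rounding analysis uses three standard facts.

- **(F1)** Matrix Bernstein [24]. Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite $p\times p$ matrices of norm at most $b$, and let $\ell=\log(2p/\delta)$. With probability $1-\delta$, their average is within $C(\sqrt{b\|\mathbb EX_1\|_2\,\ell/n}+b\ell/n)$ of its mean.
- **(F2)** Chevet's inequality with Gaussian concentration [25]. If $K\succeq0$ and $G$ is standard Gaussian with $N$ columns, then $\|K^{1/2}G\|_2\le\sqrt{\operatorname{Tr}K}+2\sqrt{N\|K\|_2}$ with probability at least $1-e^{-N/2}$.
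- **(F3)** The Chernoff bound $\mathbb P(\chi_N^2>5N)\le e^{-N}$.

**Lemma A.2.** *A quadratic form in standard Gaussians is at least its mean with probability at least $1/60$.*

*Proof.* After centering and diagonalizing, the form is $Z=\sum_ic_i(g_i^2-1)$, which we may assume is nonzero. Direct expansion gives $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Since $\mathbb EZ_+=\frac12\mathbb E|Z|$, the Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{60}.\qquad\square$$

> **Algorithm 3:** `rounding`$(M)$
>
> 1. Set $m=10k$, $L=\lceil120\log(20n/\delta)\rceil$ and $\gamma=C_0\sqrt{\Lambda(\log d+L^3)/n}$, with $C_0$ large. If $\gamma>1/64$, return zero encoders.
> 2. Define features $a=(M/2)^{1/2}(x;0)$ and $b=(M/2)^{1/2}(0;y)$. Let $\hat K$ be the average of $aa^\top+bb^\top$ over $n$ samples.
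> 3. Let the columns of $P$ be orthonormal eigenvectors of $\hat K$ for the eigenvalues above $1/32$, and put $\Pi=PP^\top$.
> 4. Draw standard Gaussian matrices $G_1,\dots,G_L$ with $m$ columns each. Put $Q=[P,\ (I-\Pi)G_1/\sqrt m,\ \dots,\ (I-\Pi)G_L/\sqrt m]$ and $z=(Q^\top a;Q^\top b)$.
> 5. Average $zz^\top\mathbf 1\{\|z\|^2\le6\Lambda L\}$ over $n$ fresh samples. Split the result into its block-diagonal part $\hat B$ and its off-diagonal part $\hat A$. Put $A_-=\hat A-\gamma I$ and $B_+=\hat B+\gamma I=\operatorname{diag}(B_a,B_b)$.
> 6. Among the top $k$ generalized eigenvectors of $(A_-,B_+)$, keep those with positive eigenvalue. Collect them in $W=(W_a;W_b)$ with $W^\top B_+W=I$. Rotate $W$ on the right so that $W_a^\top B_aW_a=\operatorname{diag}(\alpha_j)$.
> 7. Return $f_j=(W_a^\top Q^\top a)_j/\sqrt{\alpha_j}$ and $g_j=(W_b^\top Q^\top b)_j/\sqrt{1-\alpha_j}$, padded with zeros to length $k$.

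*Proof of Lemma 2.3.* Put $K=\mathbb E[aa^\top+bb^\top]$ and $J=\mathbb E[ab^\top+ba^\top]\preceq K$. Since $M/2\preceq\operatorname{diag}(M_x,M_y)$, the conditions (3) give

$$\|a\|^2,\|b\|^2\le\Lambda/2,\qquad K\preceq I,\qquad\operatorname{Tr}K\le k,\qquad\operatorname{Tr}J=\langle C_{xy},M_{xy}\rangle .$$

We show that the output has value at least $\operatorname{Tr}J-600\gamma k$. This is trivial if $\gamma>1/64$. Otherwise $k\le\Lambda\le n$ and $\gamma\ge1/n$. The argument uses five events, each failing with probability at most $\delta/10$.

*Step 1: large and small directions.* The first event is $\|\hat K-K\|_2\le\gamma$, which holds by (F1). It gives $\Pi K\Pi\succeq\Pi/64$, so $\Pi$ has rank $r\le64k$.

The matrix $X=\Pi K(I-\Pi)=\Pi(K-\hat K)(I-\Pi)$ has norm at most $\gamma$ and rank at most $r$. Using $X+X^\top\preceq\gamma\Pi+X^\top X/\gamma$, we obtain

$$K\preceq(1+\gamma)\Pi+K',\qquad K'=(I-\Pi)K(I-\Pi)+X^\top X/\gamma .$$

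Here $K'\Pi=0$, $\|K'\|_2\le\frac1{32}+2\gamma\le\frac1{16}$ and $\operatorname{Tr}K'\le k+r\gamma\le2k$.

*Step 2: the sketches.* Let $Q_\ell=[P,(I-\Pi)G_\ell/\sqrt m]$. Call $\ell$ *good for* $\lambda$ if

$$Q_\ell^\top KQ_\ell\preceq(1+\gamma)I\qquad\text{and}\qquad\operatorname{Tr}\big(Q_\ell^\top(J-\lambda K)Q_\ell\big)\ge\operatorname{Tr}(J-\lambda K).$$

By (F2), $\|K'^{1/2}G_\ell\|_2\le\sqrt{2k}+\sqrt m/2\le\sqrt m$ with probability at least $1-e^{-5}$. This implies the first condition. Since $\mathbb E[Q_\ell Q_\ell^\top]=I$, Lemma A.2 gives the second with probability at least $1/60$.

So for fixed $\lambda$, the indices are independently good with probability at least $1/120$. The second event is that every $\lambda\in\{0,\frac1n,\dots,1\}$ has a good index. It fails with probability at most $2ne^{-L/120}\le\delta/10$.

The third event is $Q^\top KQ\preceq LI$. It follows from (F2) applied to $[G_1,\dots,G_L]$.

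*Step 3: estimation in the sketch.* Write $\mathbb E[zz^\top]=B+A$, with $B$ block-diagonal and $A$ off-diagonal. Then $\pm A\preceq B\preceq LI$.

For fixed $(a,b)$ we have $\|z\|^2\le\Lambda+\Lambda(\chi+\chi')/(2m)$, where $\chi$ and $\chi'$ each have law $\chi^2_{mL}$ over the draw of the sketches. By (F3) and Cauchy–Schwarz,

$$\mathbb E_G\big[\|z\|^2\mathbf 1\{\|z\|^2>6\Lambda L\}\big]\le3\Lambda L\sqrt{2e^{-mL}}\le\delta\gamma/20 .$$

Average over $(a,b)$ and apply Markov's inequality. This gives the fourth event: truncation changes $\mathbb E[zz^\top]$ by at most $\gamma/2$ in norm.

The truncated summands have norm at most $6\Lambda L$, mean of norm at most $2L$, and dimension at most $148kL$. The logarithm in (F1) is therefore $O(L)$. This gives the fifth event: their average is within $\gamma/2$ of its mean. Passing to the diagonal or off-diagonal blocks does not increase the norm, so

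$$A-2\gamma I\preceq A_-\preceq A\preceq B\preceq B_+\preceq B+2\gamma I. \tag{7}$$

*Step 4: the eigenvalues.* Let $1\ge\mu_1\ge\mu_2\ge\cdots$ be the generalized eigenvalues. Put $v=\sum_{i\le k}(\mu_i)_+$ and $\lambda=(\mu_k)_+$, so that $\sum_i(\mu_i-\lambda)_+=v-k\lambda$. Choose a grid point $\lambda'\in[\lambda,\lambda+\gamma]$ and an index $\ell$ that is good for $\lambda'$.

Let $F$ be the column selector with $QF=Q_\ell$, and let $Z=(F;F)$. Then

$$Z^\top BZ=Q_\ell^\top KQ_\ell,\qquad Z^\top AZ=Q_\ell^\top JQ_\ell,\qquad Z^\top Z=2I_{r+m}.$$

By (7), $Z^\top B_+Z\preceq(1+5\gamma)I$. Therefore

$$
\begin{aligned}
(1+5\gamma)(v-k\lambda)&\ge\operatorname{Tr}\big(Z^\top(A_--\lambda B_+)Z\big)\\
&\ge\operatorname{Tr}\big(Q_\ell^\top(J-\lambda'K)Q_\ell\big)-8\gamma(r+m)\\
&\ge\operatorname{Tr}J-k\lambda-593\gamma k .
\end{aligned}
$$

Since $v-k\lambda\le k$, it follows that $v\ge\operatorname{Tr}J-600\gamma k$.

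*Step 5: the output.* The matrix $W^\top A_-W$ is positive definite with trace $v$. By (7), the numbers $c_j=(W^\top AW)_{jj}$ are positive and sum to at least $v$. Since $A$ is off-diagonal, both halves of each column of $W$ are nonzero, so $0<\alpha_j<1$.

The encoders are feasible because $B\preceq B_+$ and $W_b^\top B_bW_b=\operatorname{diag}(1-\alpha_j)$. Their value is

$$\sum_j\frac{c_j}{2\sqrt{\alpha_j(1-\alpha_j)}}\ge\sum_jc_j\ge v.\qquad\square$$

*Proof of Theorem 2.4.* Combine Lemmas 2.1–2.3, using $\tau\le C\epsilon_T$ and $k\sqrt\Lambda\le R_xR_y$. □

## B Self-Orthogonal Prediction for CCA

*Proof of Lemma 3.1.* Fix $t$ and a coordinate $j$. Let $e_s$ be the $j$th coordinate of $y_t-q_{t,s}(x_t)$, and let $h_s$ be the $j$th coordinate of $\Theta_t\cdot(x_t;q_{t,s}(x_t))$. Each row of $\Theta_t$ has $\ell_1$ norm at most one, so $|h_s|\le1$.

Clipping does not increase the distance to $y_t$. Hence

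$$e_{s+1}^2\le e_s^2-2n^{-1/2}e_sh_s+1/n .$$

Summing over $s$ and using $e_1^2\le1$ gives

$$\langle\Theta_t[j,\cdot],\partial_t[j,\cdot]\rangle=\frac1n\sum_{s=1}^ne_sh_s\le n^{-1/2}.$$

Row $j$ of $\Theta_t$ is the exponential weights strategy over the $2d$ signed coordinates, with gains in $[-2,2]$. Its regret is at most $\log(2d)/\eta+2\eta n$ [6, Theorem 2.2]. Thus

$$\|\Delta_n\|_\infty\le\sqrt n+\sqrt{8n\log(2d)} .$$

The functions $q_{t,s}$ depend only on the first $t-1$ samples. So the matrix in (4) equals $\frac1n\sum_t\mathbb E[\partial_t\mid\text{first }t-1\text{ samples}]$. By the Azuma–Hoeffding inequality and a union bound, with probability $1-\delta/4$ it is entrywise within $\sqrt{8\log(8d^2/\delta)/n}$ of $\Delta_n/n$. These bounds sum to at most $\tau$. □

The next lemma is a perturbed optimality condition for projecting $h/\theta$ onto the set of feasible encoders.

**Lemma B.1.** *Let $h$ be a square-integrable random vector in $\mathbb R^k$, let $\Xi\succeq0$, and let $\theta>0$. Form $\Omega$ from $(\mathbb E[hh^\top]+\Xi)^{1/2}$ by raising every eigenvalue below $\theta$ to $\theta$. Put $f'=\Omega^{-1}h$. Then $\mathbb E[f'f'^\top]\preceq I$, and every $f$ with $\mathbb E[ff^\top]\preceq I$ satisfies*

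$$\langle h-\theta f',\,f'-f\rangle\ge-\operatorname{Tr}\Xi/\theta .$$

*Proof.* The first claim follows from $\mathbb E[hh^\top]\preceq\Omega^2$. For the second, work in an eigenbasis of $\mathbb E[hh^\top]+\Xi$, with eigenvalues $\sigma_j^2$.

If $\sigma_j\le\theta$, then $h_j=\theta f_j'$ and coordinate $j$ contributes zero. Otherwise we use $\mathbb Eh_j^2=\sigma_j^2-\Xi_{jj}$ and $\mathbb E[h_jf_j]\le\sigma_j$. The contribution is

$$\Big(1-\frac\theta{\sigma_j}\Big)\Big(\frac{\mathbb Eh_j^2}{\sigma_j}-\mathbb E[h_jf_j]\Big)\ge-\frac{\Xi_{jj}}\theta.\qquad\square$$

*Proof of Lemma 3.2.* Let $(U,V)$ attain OPT. Put $f=U^\top x$, $g=V^\top y$, $\hat g=V^\top q_\omega(x)$ and $\theta=R_y/R_x$. By (4), every matrix $W$ satisfies

$$|\langle g-\hat g,\,W^\top\tilde x\rangle|\le\tau R_y\|W\|_{2,1}. \tag{8}$$

We take one projected gradient step from $f$ in the direction $\hat g$, with step size $1/\theta$. Let $H=(\theta U;V)$ and $h=H^\top\tilde x=\theta f+\hat g$. Then $\|H\|_{2,1}\le2R_y$, so Lemma A.1 provides $\Xi$ with $\operatorname{Tr}\Xi\le16\tau R_y^2$.

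Take $\Omega$ and $f'$ from Lemma B.1, and put $U'=H\Omega^{-1}$. Then $f'=U'^\top\tilde x$ and $\|U'\|_{2,1}\le2R_y/\theta=2R_x$. So Lemma A.1(a) applies with $S=\Omega^{-1}$.

Since $\hat g=(h-\theta f')+\theta(f'-f)$, Lemma B.1 gives

$$\langle\hat g,f'-f\rangle\ge-\operatorname{Tr}\Xi/\theta\ge-16\tau R_xR_y .$$

Applying (8) to $f$ and to $f'$ now yields $\langle g,f'\rangle\ge\mathrm{OPT}-19\tau R_xR_y$.

Finally, shrink $V$ to $V'$ by Lemma A.1(b), at a cost of $2\tau R_y^2$. The matrix $M=(U';V')(U';V')^\top$ is feasible for (2). Passing to the objective of (2) costs at most $2\tau\|M_{xy}\|_1\le4\tau R_xR_y$. The total loss is at most $25\tau R_xR_y$. □

*Proof of Theorem 3.3.* Condition on the first $n$ samples. The remaining pairs $(\tilde x,y)$ are i.i.d., have coordinates in $[-1,1]$, and have total dimension at most $2d$. By Lemmas 3.1, 3.2, 2.1 and 2.3, with probability $1-\delta$ the pair $(\tilde f,g)$ is feasible and has value at least

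$$\mathrm{OPT}-26\tau R_xR_y-2CkR_x\epsilon_T .$$

This gives the stated bound, since $k\le R_y$ and $\tau\le C\epsilon_T$.

Averaging over $\omega$ preserves the value, because $\omega$ is independent of $(x,y)$. It preserves feasibility by Jensen's inequality. All $n^2$ values $q_{t,s}(x)$ can be computed in time $O(n^2d^2)$, so both training and evaluation take polynomial time. □

*Proof of Theorem 3.4.* Start from $q_1=0$. In round $t=1,\dots,N$, draw a fresh batch and use it for every coordinate $j$. Put $e_j=y_j-q_{t,j}(x)$ and

$$v_{t,j}=\sup_{\phi\in\mathcal F}|\mathbb E[e_j\phi]|+\max_i|\mathbb E[e_jq_{t,i}]| .$$

Run the learner on random sign labels with conditional mean $e_j/2$, obtaining $h$. Let $h'\in\{\pm q_{t,i}\}_i$ have the largest empirical correlation with $e_j$. Set $q_{t+1,j}=\mathrm{clip}(q_{t,j}+\alpha(h+h'))$.

Use batches of size $m(\alpha,\frac{\delta}{4Nd_y})+O(\alpha^{-2}\log(Nd_y/\delta))$. With probability $1-\delta/2$, for all $t$ and $j$,

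$$\mathbb E[e_j(h+h')]\ge v_{t,j}-4\alpha,\qquad\mathbb E(h+h')^2\le4 .$$

Round $t$ then lowers $\mathbb Ee_j^2$ by at least $2\alpha v_{t,j}-12\alpha^2$. Initially $\mathbb Ee_j^2\le1$, so $\frac1N\sum_tv_{t,j}\le7\alpha$.

Let $q=q_\omega(x)$ with $\omega$ uniform on $[N]$. Each coordinate of $y-q$ has inner product at most $7\alpha$ in absolute value with every $\phi\in\mathcal F$ and with every coordinate of $q$.

Take any pair $(f,g)$ in the benchmark class, with $g=V^\top y$. Apply Lemma B.1 to $\hat g=V^\top q$ with $\Xi=0$ and $\theta=\epsilon/(3k)$. The resulting $f'$ is feasible and linear in $q$, with coefficient norm at most $R_y/\theta$. It satisfies

$$\langle\hat g,f'-f\rangle\ge\theta\langle f',f'-f\rangle\ge-\theta k .$$

Arguing as in (8),

$$\langle g,f'\rangle\ge\langle g,f\rangle-\theta k-7\alpha R_y(R_x+R_y/\theta)\ge\langle g,f\rangle-2\epsilon/3 .$$

Now apply Theorem 2.4 to the views $(q,y)$ with radii $(R_y/\theta,R_y)$, accuracy $\epsilon/3$ and failure probability $\delta/2$. Averaging over $\omega$ gives the required encoders.

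For the converse, take $y=\xi$. Every $\pm\phi$ is a feasible encoder, so $\mathrm{OPT}_{\mathcal F}\ge\sup_\phi|\mathbb E[\xi\phi]|$. A feasible linear output has $g=v\xi$ with $|v|\le1$, and we return $h=vf$. □

## C Lower Bounds

*Proof of Theorem 4.1.* Suppose such an algorithm exists. Choose $\eta>0$ with $2(1+\eta)\beta_x+2\beta_y<1$. Given a graph on $N$ vertices, set

$$T=\lfloor N^{1/(2(2+\eta)\beta_x)}\rfloor,\qquad\kappa=\lfloor R_x^2\rfloor,\qquad d_x=\lfloor N/2\rfloor,\qquad d_y=\lfloor d_xR_y^2/R_x^2\rfloor .$$

Then $\log\kappa/\log N\to1/(2+\eta)<1/2$. For large $N$ we also have $d_y\le T$ and $d\le N\le T^2$.

Fix disjoint vertex sets of sizes $d_x$ and $d_y$. Let $I_x$ and $I_y$ be their intersections with the planted clique; both are empty under the null. In the planted case, Chebyshev's inequality gives $R_w^2/4\le|I_w|\le R_w^2$ for $w\in\{x,y\}$, with probability $1-o(1)$. We condition on $I_x$ and $I_y$.

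*Step 1: producing samples.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mu=1/(4\sqrt{\log N})$. In the $d_y\times d_x$ adjacency submatrix, replace each edge by a draw from $\mathcal N(\mu,1)$. Replace each non-edge by a draw from the density proportional to $(2\varphi(t)-\varphi(t-\mu))_+$.

The discarded negative part lies in $t>\mu^{-1}\log2+\mu/2$ and has mass $O(N^{-3})$. So a fair bit becomes $\mathcal N(0,1)$ up to total variation $O(N^{-3})$. Up to total variation $o(1)$, the resulting matrix $Z$ is $\mu\mathbf 1_{I_y}\mathbf 1_{I_x}^\top$ plus standard Gaussian noise.

Draw $Y$ uniformly from $\{\pm1\}^{3T\times d_y}$. With probability $1-o(1)$, $\|Y\|_2\le\sigma:=C_1\sqrt T$ [25]; otherwise the test answers arbitrarily. With $Z'$ an independent standard Gaussian matrix, put

$$X=\operatorname{sign}\big(YZ/\sigma+(I-YY^\top/\sigma^2)^{1/2}Z'\big).$$

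Given $Y$, the argument of the sign is $(\mu/\sigma)Y\mathbf 1_{I_y}\mathbf 1_{I_x}^\top$ plus standard Gaussian noise. So the rows of $(X,Y)$ are within total variation $o(1)$ of $3T$ i.i.d. samples from the following centered distribution.

Under the null, $x$ and $y$ are independent and uniform. In the planted case, $y$ is uniform. Given $y$, the coordinates of $x$ are independent signs, with mean zero outside $I_x$ and mean $\nu$ on $I_x$, where

$$\nu=2\Phi(b\zeta)-1,\qquad\zeta=|I_y|^{-1/2}\sum_{j\in I_y}y_j,\qquad b=\mu\sqrt{|I_y|}/\sigma .$$

*Step 2: the benchmark.* Put $\rho=b\sqrt{|I_x|}$. Then $\rho\to0$, and

$$\rho\ge\rho_0:=c_1R_xR_y/\sqrt{T\log T}.$$

We have $|\nu|\le b|\zeta|$. Also $2\Phi(t)-1\ge\sqrt{2/\pi}\,(t-t^3/6)$ for $t\ge0$, and $\mathbb E\zeta^4\le3$. Hence $\mathbb E[\zeta\nu]\ge b/2$ for large $N$.

Consider the encoders $\frac12|I_x|^{-1/2}\sum_{i\in I_x}x_i$ and $\zeta$. They obey the norm bounds. Their second moments are at most $(1+\rho^2)/4$ and $1$, and their value is at least $\rho/4$.

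Take $c=c_1/8$ and run the algorithm on the first $T$ samples. In the planted case, with probability $0.9$, it returns feasible $f,g$ with $\operatorname{Cov}(f,g)\ge\rho/8$.

*Step 3: truncating $g$.* The encoders may have heavy tails, so we truncate before testing. Let $\mathcal U$ be the uniform law of $x$. The conditional density of $x$ relative to $\mathcal U$ is $\prod_{i\in I_x}(1+\nu x_i)$. Pair $y$ with $-y$ and apply the AM–GM inequality. This shows that the marginal density of $x$ is at least

$$\mathbb E(1-\nu^2)^{|I_x|/2}\ge1-\rho^2\ge1/2 .$$

Thus $\mathbb E_{\mathcal U}f^2\le2$. Put $\psi(y)=\mathbb E[f\mid y]-\mathbb E_{\mathcal U}f$. By Cauchy–Schwarz,

$$\psi^2\le2\big((1+\nu^2)^{|I_x|}-1\big)\le2\big(e^{\rho^2\zeta^2}-1\big).$$

Since $\zeta$ is sub-Gaussian and $\rho\to0$, we get $\|\psi\|_{L^4}\le C_2\rho$.

Let $g_0=g\,\mathbf 1\{|g|\le A\}$ with $A=(32C_2)^2$. From $\mathbb Eg^2\le1$ we get $\|g-g_0\|_{L^{4/3}}\le A^{-1/2}$. Hölder's inequality gives

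$$|\operatorname{Cov}(f,g-g_0)|=|\operatorname{Cov}(\psi,g-g_0)|\le2C_2\rho A^{-1/2}=\rho/16 .$$

Therefore $\operatorname{Cov}(f,g_0)\ge\rho_0/16$.

*Step 4: the test.* Group the remaining $2T$ samples into pairs $(x,y),(x',y')$, and average $f(x)(g_0(y)-g_0(y'))$ over the pairs. The mean is $\operatorname{Cov}(f,g_0)$, which is zero under the null. Under either hypothesis, the variance is at most $4A^2/T$ whenever $f$ is feasible.

Declare a clique if the average exceeds $\rho_0/32$. Since $\rho_0\sqrt T\to\infty$, Chebyshev's inequality bounds each error probability by $0.1+o(1)$. This contradicts the planted clique hypothesis. □

*Proof of Proposition 4.2.* It is NP-hard to decide whether a bipartite graph with adjacency matrix $A\in\{0,1\}^{N\times N}$ contains $K_{s,s}$ [12].

Draw $i,j$ uniformly and independently from $[N]$, and draw independent uniform signs $\xi,\xi'$. Set $x=\xi e_i$. Set $y=\xi e_j$ if $A_{ij}=1$, and $y=\xi'e_j$ otherwise. Then $C_x=C_y=I/N$ and $C_{xy}=A/N^2$. With $R_x=R_y=\sqrt{Ns}$,

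$$N\cdot\mathrm{OPT}=\max\{u^\top Av:\ \|u\|,\|v\|\le1,\ \ \|u\|_1,\|v\|_1\le\sqrt s\}.$$

This equals $s$ if the graph contains $K_{s,s}$. Suppose it does not. If $\|u\|_1$ or $\|v\|_1$ is at most $\sqrt s-1/(4\sqrt s)$, then $u^\top Av\le s-1/4$.

Otherwise, the $s-1$ largest coordinates of each vector sum in absolute value to at most $\sqrt{s-1}\le\sqrt s-1/(2\sqrt s)$. So each vector has $s$ coordinates of magnitude at least $1/(4N\sqrt s)$. Some edge between these two sets is missing, and hence $u^\top Av\le s-1/(16N^2s)$.

The two cases differ in OPT by at least $1/(16N^4)$. Running the learner with $\epsilon=1/(32N^4)$ and evaluating its output exactly therefore decides the problem with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □
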